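\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cd}{c^{\mathrm{det}}}
\newcommand{\cra}{c^{\mathrm{rand}}}

\title{Near-Optimal Strategies for Every Instance of Scheduling with Non-Uniform Testing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Strategies for Scheduling with Testing}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In scheduling with testing, a job either runs for a known upper limit or is tested first, which reveals its true and possibly shorter processing time. Albers and Eckl introduced job-dependent testing times. For the sum of completion times they asked how to close the gap between upper and lower bounds and how to handle several machines. We give algorithms that are optimal up to a factor $1+\eps$ on every single instance. Given the testing times, the upper limits and any number of identical machines, our deterministic algorithm guarantees $1+\eps$ times the best competitive ratio that a deterministic strategy designed for this input can guarantee. It runs in polynomial time for fixed $\eps>0$. The same holds for randomized strategies against an oblivious adversary. Jobs are unweighted, and a tested job may be executed later on any machine. We also show that the optimal worst-case ratio can be computed to any precision for each number of machines, although the computation is too large to give us its numerical value. Finally, if the number of machines is part of the input, the best deterministic ratio of an instance has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
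\end{abstract}

\section{Introduction}

A scheduler that lacks information can often buy it. Explorable uncertainty, which goes back to Kahan \cite{Kahan}, asks when this is worth the price. D\"urr et al.\ \cite{DEMM} studied a scheduling problem in which the price is machine time: a test of unit length reveals how long a job really takes, and an untested job runs for a known upper limit. Albers and Eckl \cite{AE} gave every job its own testing time. This is needed, for example, when files of very different sizes may be compressed before they are sent.

Albers and Eckl obtained the first constant competitive ratios for the sum of completion times. They left a gap to the lower bounds and proposed parallel machines as a next step. They also named the obstacle. With arbitrarily many different testing times, there is no evident way to describe the worst instances by a few parameters. Later work has improved the constants, but the gap has remained.

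Even the best constant would answer only part of the question. The scheduler sees all testing times and upper limits before it starts, so it wants the best strategy for the jobs at hand. Known algorithms can be far from that. Take $n$ jobs on one machine with testing time $1$ and upper limit $\varphi\approx1.618$. The best published deterministic algorithm has ratio at least $\sqrt5-o(1)\approx2.236$ on them \cite{BS}, whereas running everything untested has ratio $\varphi$.

We show that the best strategy for any given instance can be approximated arbitrarily well in polynomial time. We also show that nearly worst instances can be chosen from a finite family.

\subsection{Problem Statement}

An \emph{instance} $I$ consists of a number $m$ of identical machines and $n$ jobs with rational testing times $t_j\ge0$ and upper limits $u_j\ge0$. We allow $u_j=\infty$, which makes the test obligatory. Job $j$ has a hidden finite processing time $p_j\in[0,u_j]$, which is not part of $I$. It is either executed untested in time $u_j$, or tested in time $t_j$ and then executed in time $p_j$. The value $p_j$ is revealed when the test ends, and if it is zero the job is then complete.

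Tests and executions are called \emph{operations}. An operation occupies one machine without interruption. A tested job may be executed at any later time on any machine. We minimize the sum of completion times $\sum_jC_j$.

We assume $t_j\le u_j$. Lowering a larger $t_j$ to $u_j$ changes nothing, because such a test can be replaced by the untested execution together with the pretended result $p_j=0$.

A strategy is \emph{$c$-competitive on $I$} if its cost satisfies $\ALG\le c\cdot\OPT$ for every vector $p$, where $\OPT$ is the optimal cost with $p$ known. For a randomized strategy, $p$ is fixed in advance and $\ALG$ is replaced by its expectation. Let $\cd(I)$ and $\cra(I)$ be the infima of all $c\ge1$ for which a deterministic or a randomized such strategy exists, with no limit on computation. The optimal competitive ratios on $m$ machines in the usual sense are $\cd_m=\sup_I\cd(I)$ and $\cra_m=\sup_I\cra(I)$.

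For a non-negative vector $x$ indexed by jobs, let $N_x(s)=|\{j:x_j>s\}|$ and
\[
h(N)=\sum_{i=1}^N\Big\lceil\frac im\Big\rceil,\qquad
\Phi(x)=\int_0^\infty h(N_x(s))\,ds=\sum_i\Big\lceil\frac im\Big\rceil x_{(i)},
\]
where $x_{(1)}\ge x_{(2)}\ge\dots$ are the sorted entries. The function $\Phi$ is monotone and homogeneous. It is the minimum sum of completion times for jobs of lengths $x$, and list scheduling by shortest processing time (SPT) attains it \cite{CMM}. Preemption and migration do not lower this minimum \cite{McN}. Hence
\[
\OPT=\Phi(\rho),\qquad\text{where }\rho_j=\min(u_j,t_j+p_j)\ge\max(t_j,p_j).
\]

\subsection{Related Work}

For unit tests on one machine, D\"urr et al.\ \cite{DEMM} placed the deterministic ratio in $[1.8546,2]$ and the randomized ratio in $[1.6257,1.7453]$. For general tests, Albers and Eckl \cite{AE} proved upper bounds of $4$ and $3.3794$, and of $2\varphi$ with preemption. Liu et al.\ \cite{LLWZ} reduced them to $2.3166$ and $2.1523$. Gong et al.\ \cite{GCH} studied parallel machines. There the best bounds are $2.7763$ and $2.5110$, proved by Buld and Schulz \cite{BS} even with weights, partly building on \cite{KLLWZ}. Obligatory tests were introduced by Dogeas et al.\ \cite{DEL}.

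Rozho\v{n} \cite{Roz} determined the asymptotic ratios for one machine, unit tests and a common upper limit. This raises the deterministic lower bound to $1.86\ldots$ He also gave randomized algorithms that are instance-optimal in a different sense. For unit tests and bounded lengths they match, up to an additive $o(n^2)$, any algorithm that is told the multiset of processing times. We instead fix the visible data and take the worst case over the hidden data. This is the viewpoint that Charikar et al.\ \cite{CFGKRS} took for evaluating functions with priced inputs. Dufoss\'e et al.\ \cite{DDNTV} studied a minimax game of this kind in a related model with two possible job lengths.

G\"unther et al.\ \cite{GMMW} introduced competitive-ratio approximation schemes, which come within $1+\eps$ of the optimal worst-case ratio and compute it. They treat jobs of known length that arrive over time. Theorem~\ref{thm:ratio} is a result of their type for scheduling with testing. We also use the shifting technique \cite{HM}, the separation of scales and the time stretching known from offline approximation schemes \cite{SW,Afrati}, and the sequence form of games \cite{KMS}.

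\subsection{Contribution}

Table~\ref{tab} compares our guarantees with the earlier ones. They hold for every instance $I$, with $m$ as part of the input and with no additive term (Theorems~\ref{thm:det} and~\ref{thm:rand}). Thus no other algorithm of the same kind can improve them by more than a factor $1+\eps$, either in the worst case or on any class of instances.

\begin{table}[htb]
\centering
\caption{Competitive ratios for $\sum C_j$ with general testing times}\label{tab}
\begin{tabular}{l|c|c|c}
\textbf{Setting}&\textbf{Lower bound}&\textbf{Upper bound}&\textbf{This paper}\\\midrule
$m=1$, deterministic&$1.86$ \cite{Roz}&$2.3166$ \cite{LLWZ}&$(1+\eps)\,\cd(I)$\\
$m=1$, randomized&$1.6257$ \cite{DEMM}&$2.1523$ \cite{LLWZ}&$(1+\eps)\,\cra(I)$\\
any $m$, deterministic&&$2.7763$ \cite{BS}&$(1+\eps)\,\cd(I)$\\
any $m$, randomized&&$2.5110$ \cite{BS}&$(1+\eps)\,\cra(I)$
\end{tabular}
\end{table}

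In the deterministic setting we complement this by showing that $\cd(I)$ has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). We further prove that $\cd_m$ and $\cra_m$ are attained up to $1+\eps$ by instances with at most $\Lambda m$ jobs and integer data of size at most $L$, where $\Lambda$ and $L$ depend only on $\eps$. Both ratios are therefore computable (Theorem~\ref{thm:ratio}). These constants and the exponent of our running time are doubly exponential in $1/\eps^2$. We obtain no new numerical bound on $\cd_m$ or $\cra_m$.

Our approach cuts the testing times into windows of bounded range and turns each window into a finite game. The games are not independent. A cheap test can reveal a long job that belongs to a much later window, and the adversary can place such jobs exactly at the borders we choose. Our structural result is that we may nevertheless let the adversary of each window choose the jobs it inherits freely, even if these choices contradict each other. Up to $1+O(\eps)$, a ratio $c$ is achievable exactly when the values of the resulting games have a non-positive sum.

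Section~\ref{sec:det} develops this for deterministic strategies, and Section~\ref{sec:rand} adds randomization. Section~\ref{sec:ratio} treats the worst-case ratios. The longer proofs are in the appendix.

\section{Deterministic Setting}\label{sec:det}

We first solve instances with small integer data and then reduce all instances to them. From now on $1/\eps\ge10$ is an integer, and $O(\cdot)$ hides only absolute constants.

\subsection{Finite Games}

Let $S(x)=\frac1m\sum_jx_j+\max_jx_j$. List scheduling finishes jobs of lengths $x$ by time $S(x)$. We use the following estimates throughout and prove them in Appendix~\ref{app:phi}.

\begin{proposition}\label{prop}
For integers $N,N'\ge0$, vectors $x,x'\ge0$ and $\delta>0$:
\begin{enumerate}
\item[(a)] $\frac{N^2}{2m}+\frac N2\le h(N)\le N+\frac{N(N-1)}{2m}$.
\item[(b)] $h(N)+h(N')\le h(N+N')\le(1+\delta)h(N)+(1+1/\delta)h(N')$.
\item[(c)] $\Phi(\max(x,x'))\le(1+\delta)\Phi(x)+(1+1/\delta)\Phi(x')$, with the entrywise maximum.
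\item[(d)] If all $x_j\le z$, then $N\cdot S(x)\le\delta\,\Phi(x)+(1+1/\delta)\,z\,h(N)$.
\end{enumerate}
\end{proposition}

An \emph{$L$-game} $G$ is a discrete version of our problem on $m$ machines. It has \emph{open} jobs with integers $1\le t_j\le u_j\le L$ and hidden integers $p_j\in[0,u_j]$. It also has \emph{fixed} jobs, which only need an execution of known length $y_j\in\{1,\dots,L\}$ and have $\rho_j=y_j$. Operations start at integer times. The \emph{type} of a job is $(t_j,u_j)$ or $y_j$. We also use games in which all times are multiplied by a common unit. The \emph{value} of $G$ for a target ratio $c$ is
\[
V_c(G)=\min_{\text{strategies}}\ \max_p\ (\ALG-c\cdot\OPT).
\]
List scheduling without tests costs at most $L\,h(n)\le L\cdot\OPT$, so $V_c(G)\le0$ for $c\ge L$.

\begin{lemma}\label{lem:game}
The value $V_c(G)$ and an optimal strategy can be computed with $(n+1)^{O(L^4)}$ arithmetic operations. There is an adversary that forces $\ALG-c\cdot\OPT\ge V_c(G)$ in every play. It chooses the results of the tests ending at time $\tau$ from the play before $\tau$.
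\end{lemma}

\begin{proof}
A time step in which all machines are idle reveals nothing and can be deleted. A play then has at most $2Ln$ steps. Let the adversary announce $p_j$ when the test of $j$ ends, and let it set $p_j=0$ for jobs run untested, which minimizes $\OPT$. Against a deterministic strategy this is equivalent to choosing $p$ in advance.

The \emph{class} of a job consists of its type, its revealed processing time if any, its stage (untouched, in test, waiting, in execution or finished) and the remaining length of its current operation. There are $O(L^4)$ classes. A \emph{state} lists the number of jobs in each class. An \emph{action} says how many tests and executions to start in each class. Every step costs the number of unfinished jobs, and the final state determines $\OPT$. Every step performs some work, so the graph of states is acyclic. Backward induction gives the value and optimal moves for both players.\qed
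\end{proof}

\subsection{Basic Algorithm and Proof of Near-Optimality}

\paragraph{Windows.}
Put $\gamma=2^{1/\eps^2}$, $K=\gamma^5$ and $L=\gamma^{4K-1}$. For an offset $i\in\{0,\dots,K-1\}$ let $g_k=\gamma^{4(Kk+i)}$, $k\in\mathbb Z$. We call $(g_k/\gamma^2,\gamma^2g_k]$ the $k$-th \emph{band}. Set $\beta_j=\gamma^2g_k$ if $t_j$ lies in the $k$-th band, and $\beta_j=0$ if it lies in no band.

A positive $t_j$ lies in a band for exactly one offset, and then $\beta_j\le\gamma^4t_j$. By Proposition~\ref{prop}(b), the $K$ values of $\Phi(\beta)$ sum to at most $\gamma^4\Phi(t)$. We choose the offset with the smallest value. For every $p$ it satisfies
\begin{equation}\label{eq:band}
\Phi(\beta)\le\Phi(t)/\gamma\le\OPT/\gamma .
\end{equation}
Shift the index $k$ so that all positive testing times lie in $(g_1/\gamma^2,g_{r+1}/\gamma^2]$, with $r$ polynomial in the input length. For $k=1,\dots,r$ define the cap $B_k=Lg_k=g_{k+1}/\gamma$ and the sets
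\[
F_k=\{j:g_k/\gamma^2<t_j\le\gamma g_k\},\qquad
J_k=\{j:\gamma g_k<t_j\le B_k/\gamma\}.
\]
These sets partition the jobs with $t_j>0$. We put $B_0=0$.

\paragraph{The game of a window.}
In window $k$ we round lengths to
\[
\hat t_j=g_k\lfloor t_j/g_k\rfloor,\quad
\hat u_j=\min(B_k,g_k\lfloor u_j/g_k\rfloor),\quad
\hat p_j=\min(\hat u_j,g_k\lceil p_j/g_k\rceil).
\]
A \emph{backlog} $y$ assigns a number $y_j\in\{0,g_k,2g_k,\dots,\hat u_j\}$ to every job with $t_j\le\gamma g_k$. The $L$-game $G_k(y)$ has unit $g_k$. Its open jobs are $J_k$ with the data $(\hat t_j,\hat u_j)$, and its fixed jobs are those with $y_j>0$. Let
\[
V_k(c)=\max_yV_c(G_k(y)).
\]
Only the number of fixed jobs of each length matters. There are at most $(n+1)^L$ such count vectors, and we check whether one is attainable by giving the largest lengths to the largest $\hat u_j$. So $V_k(c)$ is computable in polynomial time.

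\paragraph{The algorithm.}
Call a job \emph{known} if it is tested and unfinished, and \emph{untouched} if none of its operations has started. Algorithm~\ref{alg} alternates sorting rounds and game rounds. Each scheduling step begins when the previous one has ended on all machines. At the start of sorting round $k$, let $n_k(s)$ be the number of jobs that are untouched, or known with $p_j>s$.

\begin{algorithm}[ht]
choose the offset, and let $c$ be the least of $1,1+\eps,(1+\eps)^2,\dots$ with $\sum_kV_k(c)\le0$\;
test all jobs with $t_j=0$\;
\For{$k=1,\dots,r$}{
\tcp{sorting round $k$}
choose $z_k\in\{2^i\gamma g_k:i=1,\dots,1/\eps^2\}$ minimizing $z\cdot h(n_k(z))$\;
execute the known jobs with $p_j\le z_k$ by SPT\;
list schedule $F_k$, testing each job and executing it at once if $p_j\le z_k$\;
\tcp{game round $k$}
set $y_j=\hat p_j$ for the known jobs and $y_j=0$ for the finished ones\;
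simulate an optimal strategy for $V_c(G_k(y))$ as in Lemma~\ref{lem:sim}\;
}
execute the remaining jobs by SPT (sorting round $r+1$, with $z_{r+1}=\infty$)\;
\caption{$\eps$-WINDOWS}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:det}
For fixed $\eps$, the algorithm $\eps$-WINDOWS runs in polynomial time and is $(1+O(\eps))\,\cd(I)$-competitive on every instance $I$. The number $c$ that it computes is within a factor $1+O(\eps)$ of $\cd(I)$.
\end{theorem}

\begin{proof}
The \emph{cost of a round} is the integral, over its duration, of the number of all unfinished jobs. These costs add up to $\ALG$. Let $\ALG_k$ and $\OPT_k$ be the costs of the simulated strategy and of the optimum in $G_k(y)$ for the processing times $\hat p$.

We need two lemmas. The first turns a game strategy into a real schedule, in which a job capped at $B_k$ may in fact be much longer. Jobs that the round leaves unfinished earn a credit $\Phi(v)$. The proof is in Appendix~\ref{app:sim}.

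\begin{lemma}[Simulation Lemma]\label{lem:sim}
Game round $k$ can be carried out online and in polynomial time so that afterwards every job of the game is finished or known. Moreover, there are a set $U$ containing all jobs then known and a vector $v=v^k$ on $U$ such that
\begin{enumerate}
\item[(i)] $\Phi(v)\le\ALG_k$, and $\min(p_j,B_k)\le(1+\eps)v_j$ for $j\in U$;
\item[(ii)] the round costs at most $(1+O(\eps))\ALG_k-\Phi(v)+\eps B_kh(n')$, where $n'$ is the number of jobs with $t_j>B_k/\gamma$.
\end{enumerate}
\end{lemma}

The second lemma says that the free choice of backlogs gives the adversary almost nothing. It is proved in Appendix~\ref{app:comp}.

\begin{lemma}[Composition Lemma]\label{lem:comp}
There is an absolute constant $C$ such that $\sum_kV_k(c)\le0$ for all $c\ge(1+C\eps)\,\cd(I)$.
\end{lemma}

The search for $c$ stops at the latest when $c\ge L$, so the running time is polynomial. By Lemma~\ref{lem:comp} it returns $c\le(1+O(\eps))\,\cd(I)$. Both claims now follow once we show that, for any $c\ge1$ used in the rounds,
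\begin{equation}\label{eq:upper}
\sum_kV_k(c)\le0\quad\Longrightarrow\quad\ALG\le(1+O(\eps))\,c\cdot\OPT .
\end{equation}

Let $\bar\rho=\max(\rho,\beta)$. Proposition~\ref{prop}(c) and \eqref{eq:band} give $\Phi(\bar\rho)\le(1+2\eps)\OPT$. We charge all costs to the layers
\[
E(a,b)=\int_a^bh(N_{\bar\rho}(s))\,ds,\qquad Q_k=E(\gamma g_k,\gamma^2g_k).
\]
Since $B_{k-1}<z_k\le B_k/2$, we have
\begin{equation}\label{eq:layers}
\sum_{k=1}^{r+1}E(B_{k-1},z_k)+\sum_{k=1}^rE(z_k,B_k)=\Phi(\bar\rho),\qquad\sum_{k=1}^rQ_k\le\Phi(\bar\rho).
\end{equation}

\emph{Sorting rounds.} At the start of round $k\le r$, the untouched jobs are those with $t_j>g_k/\gamma^2$. They have $\bar\rho_j\ge\gamma^2g_k$. Hence $n_k(s)\le N_{\bar\rho}(s)$ for $s<\gamma^2g_k$. Every candidate $z$ thus satisfies $\frac z2h(n_k(z))\le E(z/2,z)$. Averaging over the $1/\eps^2$ candidates gives
\begin{equation}\label{eq:cut}
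z_k\,h(N)\le2\eps^2Q_k,\qquad\text{where }N=n_k(z_k).
\end{equation}
Let $x^k$ be the vector of lengths executed by SPT. While they run, $N$ other jobs wait. By Proposition~\ref{prop}(d) this step costs at most
\[
\Phi(x^k)+N\,S(x^k)\le(1+\eps)\Phi(x^k)+(1+1/\eps)z_kh(N).
\]
The set $F_k$ has at most $N$ jobs, each using time at most $2z_k$. Its step costs at most $N\cdot2z_k(N/m+1)\le4z_kh(N)$. So the round costs at most $(1+\eps)\Phi(x^k)+3\eps Q_k$. Round $r+1$ costs $\Phi(x^{r+1})$. Splitting the integral $\Phi(x^k)$ at $B_{k-1}$ and using Lemma~\ref{lem:sim}(i), we get
\begin{equation}\label{eq:credit}
\Phi(x^k)\le(1+\eps)\Phi(v^{k-1})+E(B_{k-1},z_k),\qquad\text{where }v^0=0.
\end{equation}

\emph{Game rounds.} Game $k$ has at most $n_k(z_k)$ jobs, and each has $\rho_j>\gamma g_k$. Rounding adds at most $g_k$, so the optimal running time of $j$ in the game is at most $\min(B_k,(1+\eps)\rho_j)$. With \eqref{eq:cut} this yields
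\begin{equation}\label{eq:optk}
\OPT_k\le(1+\eps)\big(2\eps^2Q_k+E(z_k,B_k)\big).
\end{equation}
The $n'$ jobs in Lemma~\ref{lem:sim}(ii) have $\bar\rho_j>B_k$. Hence $B_kh(n')\le2E(z_k,B_k)$.

\emph{Summation.} We add the costs of all rounds. The credits $\Phi(v^k)$ cancel the corresponding terms from \eqref{eq:credit} up to $O(\eps)\ALG_k$. This leaves
\begin{equation}\label{eq:sum}
\ALG\le(1+O(\eps))\sum_{k=1}^r\ALG_k+\sum_{k=1}^{r+1}E(B_{k-1},z_k)+O(\eps)\Phi(\bar\rho).
\end{equation}
The simulated strategies are optimal, so
\begin{equation}\label{eq:games}
\sum_k(\ALG_k-c\cdot\OPT_k)\le\sum_kV_k(c)\le0.
\end{equation}
Inserting \eqref{eq:games}, \eqref{eq:optk} and \eqref{eq:layers} into \eqref{eq:sum} gives $\ALG\le(1+O(\eps))\,c\,\Phi(\bar\rho)$. This proves \eqref{eq:upper}.\qed
\end{proof}

On one machine the theorem also covers the preemptive setting of \cite{AE}, because preemption does not help there (see \cite{BS}). No information arrives between two consecutive ends of operations. One can therefore run the operations of a preemptive strategy uninterrupted in the order in which it ends them, and no job finishes later.

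\subsection{Hardness of Computing the Best Ratio}

The running time of $\eps$-WINDOWS grows quickly with $1/\eps$. Some superpolynomial growth is unavoidable for any algorithm that also estimates $\cd(I)$.

\begin{theorem}\label{thm:hard}
If $m$ is part of the input, then $\cd(I)$ cannot be approximated within $1+\eps$ in time polynomial in the input length and $1/\eps$, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

The reduction, given in Appendix~\ref{app:hard}, uses $3m$ short jobs, $m$ uncertain jobs and one very long job. The adversary lets only the last test reveal a processing time of zero, so that one job has to wait for the most heavily loaded machine. An optimal strategy must then balance the loads among all optimal schedules of the short jobs, a kind of problem known to be hard \cite{BCS}.

\section{Randomized Setting}\label{sec:rand}

In this section $V_c(G)$ denotes the minimum of $\max_p(\mathbb E[\ALG]-c\cdot\OPT)$ over randomized strategies, and $V_k(c)$ is defined from it as before. \emph{Randomized-WINDOWS} is Algorithm~\ref{alg} with these values and with fresh random choices in each game.

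\begin{theorem}\label{thm:rand}
For fixed $\eps$, Randomized-WINDOWS runs in polynomial time and is $(1+O(\eps))\,\cra(I)$-competitive on every instance $I$. The number $c$ that it computes is within a factor $1+O(\eps)$ of $\cra(I)$.
\end{theorem}

\begin{proof}
The adversary no longer sees the play, so backward induction does not apply. We replace it by a linear program, given in Appendix~\ref{app:lp}.

\begin{lemma}\label{lem:lp}
For fixed $L$ and rational $c$, the randomized value $V_c(G)$ and an optimal strategy can be computed in polynomial time. For every $c$ there is a distribution of $p$ under which each deterministic strategy has $\mathbb E[\ALG-c\cdot\OPT]\ge V_c(G)$.
\end{lemma}

Fix $p$. Lemma~\ref{lem:sim} and the relations \eqref{eq:layers}--\eqref{eq:sum} hold for each outcome of the random choices. Conditioned on the earlier rounds, both the backlog $y$ and the vector $\hat p$ of game $k$ are fixed. Hence $\mathbb E[\ALG_k-c\cdot\OPT_k]\le V_k(c)$. So \eqref{eq:games}, and with it \eqref{eq:upper}, holds in expectation. Lemma~\ref{lem:comp} holds with $\cra(I)$ in place of $\cd(I)$; Appendix~\ref{app:comp} proves both versions together. The theorem follows as before.\qed
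\end{proof}

\section{Computing the Optimal Competitive Ratio}\label{sec:ratio}

We turn to the worst case over all instances. The following applies to both settings, and $c_m$ stands for $\cd_m$ or $\cra_m$. The \emph{ratio} of a game $G$ is the least $c\ge1$ with $V_c(G)\le0$. Let $L$ be as in Section~\ref{sec:det} and $\Lambda=L^4/\eps^2$. Let $\bar c_m$ be the largest ratio among the finitely many $L$-games on $m$ machines with unit $1$ and at most $\Lambda m$ jobs.

\begin{theorem}\label{thm:ratio}
For every $m$ we have $\bar c_m\le c_m\le(1+O(\eps))\,\bar c_m$. The lower bound $\bar c_m$ holds on an instance with at most $\Lambda m$ jobs and all $t_j,u_j\in\{1,\dots,L\}$. In particular, $\cd_m$ and $\cra_m$ can be computed to any precision.
\end{theorem}

The proof is in Appendix~\ref{app:ratio}. Albers and Eckl conjectured that better lower bounds require an adversary that reacts to how many jobs have been tested, run or deferred. The adversary of Lemma~\ref{lem:game} uses nothing but such counts, taken class by class. So adversaries of this form suffice to approach the optimal deterministic ratio.

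\section{Conclusion}

For the sum of completion times with general testing times on identical machines, we gave deterministic and randomized algorithms whose guarantee is within $1+\eps$ of the best possible one on each instance. They run in polynomial time for fixed $\eps$. The same decomposition reduces the optimal worst-case ratios, up to any precision, to a finite computation.

That computation is far too large to carry out, and our method gives no closed form for the ratios. It also leaves open whether a running time of $f(\eps)\cdot\mathrm{poly}(n)$ is possible and whether $\cd(I)$ is hard to compute on one machine. Job weights would require a new way to solve the games, since the number of job types in a window is then unbounded.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop}}\label{app:phi}

(a) If $N$ leaves remainder $a$ modulo $m$, direct summation gives $h(N)=\frac{N^2}{2m}+\frac N2+\frac{a(m-a)}{2m}$. The upper bound follows from $\lceil i/m\rceil\le1+(i-1)/m$.

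(b) The first inequality holds because $\lceil i/m\rceil$ is non-decreasing. By (a),
\[
N^2\big(h(N+1)-h(N)\big)\le N^2(N/m+1)\le(2N+1)h(N).
\]
So $h(N)/N^2$ is non-increasing, and therefore $\sqrt h$ is subadditive. Now use $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$.

(c) Apply (b) to $N_{\max(x,x')}(s)\le N_x(s)+N_{x'}(s)$ and integrate.

(d) We have $N\max_jx_j\le z\,h(N)$. By (a),
\[
\frac Nm\sum_jx_j=\int_0^z\frac{N\,N_x(s)}m\,ds\le\int_0^z\frac{\delta N_x(s)^2+N^2/\delta}{2m}\,ds\le\delta\,\Phi(x)+\frac{z\,h(N)}\delta .
\]
Adding the two bounds proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

Every job of the game has $u_j>\gamma g_k$, and every open job has $t_j>\gamma g_k$. By the definition of the rounding, the real length of an operation is therefore at most $1+\eps$ times its length in the game, unless the latter equals $B_k$. In that case we call the operation \emph{capped}. Tests are never capped. If $J_k=\emptyset$, we do nothing and take $v=y$. So assume $J_k\ne\emptyset$, and measure time from the start of the round.

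\paragraph{Slots.}
The \emph{virtual schedule} is the schedule of the game strategy on $\hat p$, stretched by $1+\eps$. Its cost is $W=(1+\eps)\ALG_k$. We call its operations \emph{slots}. Let $S$ be the value $S(x)$ for the vector $x$ of real testing times of $J_k$. Put $H=S/\eps$ and
\[
\psi(s)=s+S\Big\lfloor\frac sH\Big\rfloor,\qquad
d(e)=\begin{cases}0&\text{if }e\le H/\eps,\\H&\text{if }H/\eps<e\le2H/\eps^2,\\2H/\eps&\text{if }e>2H/\eps^2.\end{cases}
\]
A slot $[\sigma,e]$ keeps its machine and its length, and is moved to begin at $\psi(\sigma+d(e))$. Since $d(e)\le\eps e$, it then ends by $\psi(e+d(e))\le(1+\eps)^2e$. The function $d$ is non-decreasing. So if one slot ends before another begins, this remains true after the move.

\paragraph{Pauses.}
For $i\ge1$ the $i$-th \emph{pause} is the interval $[\psi(iH)-S,\psi(iH))$. No moved slot begins during a pause. We claim that each machine is free during one of the first $1/\eps$ pauses.

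Consider the first slot on the machine that ends after $H/\eps$. Let $\sigma_0$ be the minimum of its virtual start and $H/\eps$, and let $\sigma_0=H/\eps$ if there is no such slot. Let $i\ge1$ be minimal with $iH\ge\sigma_0$. The slots of this machine with $e\le H/\eps$ have $\sigma<e\le\sigma_0\le iH$. After the move they end by $iH+(i-1)S=\psi(iH)-S$. Its other slots begin no earlier than $\psi(\sigma_0+H)\ge\psi(iH)$. This proves the claim, and we assign pause $i$ to the machine.

\paragraph{The real schedule.}
By list scheduling, split $J_k$ into one share per machine, each of total testing time at most $S$. In its pause, a machine tests all jobs of its share that are still untouched.

Let $\nu(T)$ be the number of jobs with virtual completion time greater than $T$. Choose $T\in\{2^i\cdot2H/\eps^2:i=1,\dots,1/\eps\}$ minimizing $T\nu(T)$. Since $\int_0^\infty\nu=W$ and $\nu$ is non-increasing, averaging gives $T\nu(T)\le2\eps W$.

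In every moved slot that is not capped and has $e\le T$, we perform the corresponding real operation. If the job was already tested in a pause, a test slot stays idle and an untested execution is replaced by the tested one, which is no longer. No slot begins during a pause, so these operations never overlap with a test of the same job in a pause. The round ends at time
\[
T'=(1+\eps)^2T\le\theta S,\qquad\text{where }\theta=2^{1/\eps+2}/\eps^3 .
\]

\paragraph{The schedule is online.}
A slot $[\sigma,e]$ is determined by the results of the test slots that end by $\sigma$. If the slot is used, these results are available when it begins after the move. Whether a machine is assigned pause $i\le1/\eps$ is determined by the test slots that end by $iH$. These have $d=0$ and are over when the pause begins.

At time $\psi(H/\eps)$ no job of $J_k$ is untouched, and all running tests end within a further time $S$. A job that was started untested is also run untested by the game strategy. So at time $\psi(2H/\eps)$ we can compute the whole virtual schedule, and hence $T$. The slots that begin earlier have $e\le2H/\eps^2<T$, so $T$ is not needed before then.

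\paragraph{The cost.}
Let $U$ consist of the $\nu(T)$ jobs that finish virtually after $T$ and the $n''$ jobs whose execution is capped. Let $v_j$ be the length of the execution of $j\in U$ in the game. Since $v_j\ge\hat p_j$, we have $\min(p_j,B_k)\le(1+\eps)v_j$. The completion times of $U$ in the game sum to at least $\Phi(v)$. This proves (i), and it also gives $B_kh(n'')\le W$.

A job of the game outside $U$ finishes by $(1+\eps)^2$ times its virtual completion time. Hence the round costs at most
\[
(1+\eps)^2W-\Phi(v)+T'\big(\nu(T)+n''+n'\big).
\]
Here $T'\nu(T)\le4\eps W$. Every open job has a slot of length at least $t_j$, so $\Phi(x)\le W$. We apply Proposition~\ref{prop}(d) with $z=B_k/\gamma$ and $\delta=\eps/\theta$. As $1/\eps\ge10$, we have $2\theta^2/\eps^2\le\gamma$. So for every integer $N\ge0$,
\[
T'N\le\theta SN\le\eps W+\theta(1+\theta/\eps)\frac{B_k}\gamma h(N)\le\eps W+\eps B_kh(N).
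\]
Taking $N=n''$ and $N=n'$ proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

We treat both settings and write $c(I)$ for $\cd(I)$ or $\cra(I)$. Put $c'=c/(1+\eps)$. For each $k$ choose a backlog attaining $V_k(c)$, and let $G_k$ be the resulting game. Let $Z_k$ be the set of jobs of $G_k$ that also occur in a later one of these games. Deleting them from $G_k$ gives a game $G'_k$. The games $G'_k$ have disjoint job sets, and each job of $Z_k$ is a fixed job of some $G'_l$ with $l>k$.

\paragraph{Step 1: deleting $Z_k$ changes little.}
We claim that
\begin{equation}\label{eq:delete}
V_c(G_k)\le(1+\eps)V_{c'}(G'_k)+\tfrac3\eps B_kh(|Z_k|).
\end{equation}
Let $D=B_k\lceil|Z_k|/m\rceil$. Follow an optimal strategy for $V_{c'}(G'_k)$, but delay by $D$ every operation that would end after $D/\eps$. This keeps the schedule feasible and raises completion times by a factor of at most $1+\eps$.

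Each machine now has a free interval of length $D$. It begins at $D/\eps$ or at the original start of the first delayed operation of the machine, whichever is earlier. This moment is recognized online, because tests ending by $D/\eps$ are not delayed. We execute the jobs of $Z_k$ in these intervals, without tests. By Proposition~\ref{prop}(a) they contribute at most $|Z_k|(1+1/\eps)D\le\frac3\eps B_kh(|Z_k|)$. Adding jobs does not lower the optimum, so \eqref{eq:delete} follows.

\paragraph{Step 2: playing all games at once.}
Let $A$ be a strategy that is $(1+\eps)c(I)$-competitive on $I$. A fixed job of $G'_k$ gets its length in that game as its real processing time. A job in none of the games gets $p_j=0$. The open jobs of $G'_k$ will get the values chosen by the adversary of that game. All these values are at most $u_j$.

A real schedule induces a play of $G'_k$ as follows. Keep the operations on its jobs, except tests of fixed jobs. Round their start times down to multiples of $g_k$, and give them their lengths in the game. These lengths are multiples of $g_k$ and are at most the real ones. So the play is feasible, and no operation ends later than in the real schedule. Since the job sets are disjoint, the costs of all induced plays sum to at most the cost $\ALG_A$ of $A$.

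In the deterministic setting we run the adversaries of Lemma~\ref{lem:game} for the values $V_{c'}(G'_k)$ simultaneously. At real time $ig_k$, adversary $k$ fixes the results of the tests that end at $ig_k$ in its play. It needs only the operations that start before $ig_k$ in the play, and these have really started before $ig_k$. The real tests do not end before $ig_k$, so the results are fixed in time. This defines a vector $p$.

In the randomized setting we draw the processing times of the games independently from the distributions of Lemma~\ref{lem:lp}. Fix the random choices of $A$ and the draws for all games but $G'_k$. The operations starting at $ig_k$ in the play depend only on tests that really end before $(i+1)g_k$. In the play, those tests end by $ig_k$. So the induced play is that of a deterministic strategy for $G'_k$.

Let $X$ be the sum of the optimal costs of the games $G'_k$. In both settings we obtain
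\begin{equation}\label{eq:play}
\sum_kV_{c'}(G'_k)\le\mathbb E[\ALG_A-c'X].
\end{equation}

\paragraph{Step 3: the optimal costs add up.}
Let $x_j$ be the optimal running time of $j$ in the game $G'_k$ containing it, and let $x_j=0$ if there is none. For a job of $G'_k$ we have $x_j\in[g_k,B_k]$. We compare $x_j$ with $\rho_j$.
\begin{itemize}
\item Let $j$ be open in $G'_k$. If $x_j<B_k$, then $\rho_j\le x_j+g_k$ and $x_j\ge\gamma g_k$. If $x_j=B_k$, then $\rho_j\le t_j+p_j\le B_k/\gamma+B_k$. Either way $\rho_j\le(1+\eps)x_j$.
\item Let $j$ be fixed in $G'_k$. Then $\rho_j\le x_j+t_j$. Moreover $t_j\le g_k/\gamma^2\le\eps x_j$, or else $j\in F_k$ and $t_j\le\beta_j$.
\item A job in no game lies in no set $J_k$, so $\rho_j=t_j\le\beta_j$.
\end{itemize}
Thus $\rho\le\max((1+\eps)x,(1+1/\eps)\beta)$. Proposition~\ref{prop}(c) and \eqref{eq:band} give
\[
\OPT\le(1+\eps)^2\Phi(x)+(1+1/\eps)^2\,\OPT/\gamma ,
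\]
and so $\OPT\le(1+O(\eps))\Phi(x)$.

Let $M_k$ be the total number of jobs in the games $G'_l$ with $l>k$. Then $|Z_k|\le M_k$. Put $R=\sum_kB_kh(M_k)$. On the disjoint intervals $[B_k,\gamma B_k)$ we have $N_x=M_k$, so $(\gamma-1)R\le\Phi(x)$. For $s\in[B_{k-1},B_k)$, the number $N_x(s)$ is $M_k$ plus the number of jobs of $G'_k$ with $x_j>s$. Proposition~\ref{prop}(b) therefore gives $\Phi(x)\le(1+\eps)X+(1+1/\eps)R$. Together these bounds imply
\[
\OPT\le(1+O(\eps))X\qquad\text{and}\qquad R\le\eps^2X .
\]
Combining them with \eqref{eq:delete} and \eqref{eq:play}, we conclude that
\[
\sum_kV_k(c)\le\mathbb E\big[(1+\eps)\ALG_A-cX+3R/\eps\big]\le\big((1+O(\eps))\,c(I)-c\big)\,\mathbb E[X].
\]
The right-hand side is at most zero if $C$ is large enough.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Numerical 3-Dimensional Matching is strongly NP-complete \cite{GJ}. It asks whether three equally long lists of positive integers can be split into triples of sum $b$, each with one entry from every list. We may assume that all entries are below $b$ and that their total is $b$ times the list length. Append $b,0,0$ to each list. Each new entry $b$ needs two zeros, so the answer is unchanged. Let $m$ be the new list length, where we may assume $m\ge21$. Put $M=300b^2m$. The instance has $m$ machines and the following jobs:
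\begin{itemize}
\item for each entry $a$ of list $i\in\{1,2,3\}$, a \emph{short} job with $t_j=u_j=2ib+a$;
\item $m$ \emph{uncertain} jobs with $t_j=21b$ and $u_j=50mM$;
\item one job with $t_j=u_j=M$.
\end{itemize}
The short jobs have total length $13bm$, and the minima of their three groups sum to $12b$. Let $\Phi_0$ be their optimal cost when scheduled alone. Let $\mu$ be the least processing time of an uncertain job. The formula for $\Phi$ gives
\[
\OPT=\Phi_0+\sum_j\rho_j+12b+\min(M,21b+\mu).
\]

\paragraph{A matching exists.}
Each machine runs one triple in SPT order and then tests one uncertain job. At time $34b$ everything is known, and we finish by SPT. The cost is $\Phi_0+P+34b+\min(M,\mu)$, where $P$ is the total work performed.

If some uncertain job has $t_j+p_j>u_j$, then $\ALG-\OPT\le22b+21bm$ and $\OPT\ge50mM$. Otherwise $P=\sum_j\rho_j$. If then $21b+\mu\le M$, we have $\ALG-\OPT=b$ and $\OPT\ge M$. If $21b+\mu>M$, we have $\ALG-\OPT\le22b$ and $\OPT\ge(m+1)M$. Hence $\cd(I)\le1+b/M$.

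\paragraph{No matching exists.}
Fix a deterministic strategy. The first $m-1$ tests of uncertain jobs to end reveal $21b$, with ties broken arbitrarily. All other jobs get $p_j=0$. For a job with $t_j=u_j$, a test is then the same as an execution. We have $\OPT\le M+100bm$, and we show that $\ALG-\OPT\ge b+1$.

This is clear if an uncertain job is run untested. So assume that all are tested, and hence $\mu=0$. Let $C_1\le\dots\le C_{4m+1}$ be the sorted completion times. The number of busy machines never exceeds $m$ or the number of unfinished jobs. So the $m$ largest completion times sum to at least $\sum_j\rho_j$, and
\[
\ALG-\OPT\ge\Delta+C_{3m+1}-33b,\qquad\text{where }\Delta=\sum_{i\le3m}C_i-\Phi_0\ge0 .
\]
Note that $C_{3m+1}\ge21b$. If one of the first $3m$ jobs to finish is not short, then $\Delta\ge21b-7b$. If all of them are short, but the test of an uncertain job precedes a short job on its machine, then $\Delta\ge21b$. In both cases $\ALG-\OPT\ge2b$.

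In the remaining case, let $\ell\ge13b$ be the largest load of short jobs on a machine. The uncertain job with $p_j=0$ finishes no earlier than $42b$ if two uncertain jobs are tested on the same machine. Otherwise it finishes no earlier than $\ell+21b$. All other jobs that are not short take at least $42b$. Thus
\[
\ALG-\OPT\ge\min(9b,\ \Delta+\ell-12b).
\]
If this were below $b+1$, then $\ell=13b$ and $\Delta<1$. By integrality, the short jobs would form an optimal schedule once everything else and all idle time is removed. A job in position $i$ from the end of its machine is counted $i$ times, and the three groups have disjoint ranges of lengths. So an optimal schedule has one job of each group on each machine. With $\ell=13b$ this is a matching, a contradiction.

It follows that $\cd(I)\ge1+\frac{b+1}{M+100bm}\ge1+\frac{b+1/2}M$. An approximation with $\eps=1/(5M)$ separates the two cases. By strong NP-completeness we may assume that $b$, and hence $M$, is polynomial in $m$.\qed

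\subsection{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

We use the states and actions from the proof of Lemma~\ref{lem:game}. Without idle steps the game is finite, so the minimax theorem provides the distribution of $p$.

The \emph{profile} $\pi$ of $p$ counts the open jobs of each type and processing time. There are at most $(n+1)^{O(L^3)}$ profiles, and $\OPT=\OPT(\pi)$ depends only on the profile. A strategy may start by permuting the jobs of each type uniformly at random. So the value is unchanged if the adversary chooses only $\pi$, and $p$ is uniform among the vectors with this profile.

A history is a sequence of decisions and test results. Its probability is a product of two factors. One is the product of the probabilities of the strategy's decisions, which we call its \emph{weight}. The other is the probability that the tested jobs have the observed processing times. This factor depends only on $\pi$ and on the state $s$ reached, and we denote it by $P_\pi(s)$.

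Let $f(s,a)$ be the total weight of all histories that reach $s$ and are followed by a decision with action $a$, this decision included. Let $\kappa(s,a,s')$ be the number of ways to assign results to the tests ending in that step so that the next state is $s'$. For the initial state $s_0$ and all other non-final states $s'$ we have
\[
f\ge0,\qquad\sum_af(s_0,a)=1,\qquad\sum_{a'}f(s',a')=\sum_{s,a}\kappa(s,a,s')f(s,a).
\]
Conversely, let $f$ satisfy these constraints. Consider the strategy that chooses $a$ in state $s$ with probability proportional to $f(s,a)$, and arbitrarily if all these numbers vanish. By induction along the acyclic graph of states, its weights are exactly $f$.

Let $\mathrm{un}(s)$ be the number of unfinished jobs in $s$. Then $V_c(G)$ is the least $V$ for which some such $f$ satisfies
\[
\sum_{s,a}f(s,a)\,P_\pi(s)\,\mathrm{un}(s)-c\cdot\OPT(\pi)\le V\qquad\text{for all }\pi .
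\]
The numbers $\kappa$ and $P_\pi$ are zero or quotients of products of factorials. So this is a linear program of polynomial size.\qed

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

Turn a game with unit $1$ into an instance by giving each fixed job $t_j=u_j=y_j$. As in Step~2 of Appendix~\ref{app:comp}, a strategy for the instance induces a strategy for the game of no greater cost. The optimal costs agree. This proves the lower bound.

For the upper bound we show that every $L$-game has ratio at most $c=(1+O(\eps))\bar c_m$. Then all $V_k(c)\le0$ for every instance, and \eqref{eq:upper} finishes the proof. Consider a game with unit $1$ and $n>\Lambda m$ jobs, and put $q=\lceil n/(\Lambda m)\rceil$. Since $\OPT\ge h(n)\ge n^2/(2m)$,
\begin{equation}\label{eq:small}
qn\le4\,\OPT/\Lambda=4\eps^2\,\OPT/L^4 .
\end{equation}

\paragraph{Deterministic setting.}
If there are $n_\tau$ jobs of type $\tau$, put $n'_\tau=\max(0,\lfloor n_\tau/q\rfloor-L)$ jobs of this type into a smaller game $G'$. It has $n'\le\Lambda m$ jobs. Set aside $n_\tau-qn'_\tau$ real jobs of type $\tau$ as a \emph{reserve}, and test the open ones first. The reserve of type $\tau$ has at least $Lq$ jobs whenever $n'_\tau>0$. All reserves together have $O(L^3q)$ jobs.

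Now follow a $\bar c_m$-competitive strategy for $G'$, slowed down by a factor $q$. Each of its operations becomes $q$ consecutive real operations of the same length. For the first operation of a job of $G'$ we use $q$ new real jobs of its type. When a simulated test ends, add its $q$ jobs to the reserve. The reserve of this type then has at least $(L+1)q$ tested jobs, so $q$ of them have the same processing time. Remove them, let them represent the simulated job, and report their processing time. The simulation lasts at most $2Ln'q\le2Ln$. After it, execute the reserves.

Let $\ALG'$ and $\OPT'$ be the costs in $G'$, where jobs run untested get processing time $0$. The reserves take time $O(L^4q)$ at the start and at the end, so $\ALG\le q^2\ALG'+O(L^4qn)$. Each job of $G'$ is represented by $q$ real jobs whose optimal running times are at least its own, $\rho'_j$. By Proposition~\ref{prop}(a),
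\[
\OPT\ge\int_0^\infty\frac{q^2N_{\rho'}(s)^2}{2m}\,ds\ge q^2(\OPT'-Ln')\ge q^2\OPT'-Lqn .
\]
With $\ALG'\le\bar c_m\OPT'$ and \eqref{eq:small}, we get $\ALG\le(1+O(\eps))\,\bar c_m\OPT$.

\paragraph{Randomized setting.}
Split the jobs uniformly at random into $q$ groups whose sizes differ by at most one. Each group has at most $\Lambda m$ jobs, and two given jobs share a group with probability at most $1/q$. By Proposition~\ref{prop}(a), the optimal costs of the groups sum to at most $Ln+\OPT/q$ in expectation.

Simulate a $\bar c_m$-competitive strategy on each group, and cut simulated time into blocks of length $L/\eps$. For each block, the groups take turns on all machines. A turn lasts $(1+\eps)L/\eps$. In it the group performs the operations that start in this block, with their original relative timing. This respects all precedences and is possible online. A job with simulated completion time $C_j$ finishes by $q(1+\eps)(C_j+L/\eps)$. By \eqref{eq:small},
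\[
\mathbb E[\ALG]\le q(1+\eps)\Big(\bar c_m\big(Ln+\OPT/q\big)+nL/\eps\Big)\le(1+O(\eps))\,\bar c_m\OPT .
\]

Finally, the ratio of each of the finitely many games defining $\bar c_m$ lies in $[1,L]$. It can be found to any precision by bisection, using Lemma~\ref{lem:game} or Lemma~\ref{lem:lp}.\qed

\end{document}
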